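# A Poisson Realization Theorem for Buffered Linear Toeplitz (BLT) Matrices and Optimal Private Counting with Dummies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse of a positive Buffered Linear Toeplitz (BLT) matrix has negative scale parameters. We show that, when its decay parameters are nonnegative, BLT noise can be realized as the head count of dummies that arrive and leave independently. This count has exactly the covariance of the Gaussian BLT mechanism. It is $(\varepsilon,\delta)$-differentially private with essentially the Gaussian noise multiplier plus $O(\sqrt{\log(n/\delta)})$. The same holds for Poisson noise on any network, with effective resistance in the role of squared sensitivity. As a consequence, for fixed $\varepsilon$ and $\delta\to0$, the expected number of Poisson dummies that must be present to protect a running count is $(2+o(1))\ln(1/\delta)\ln^2 n/(\pi\varepsilon)^2$.

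## 1 Introduction

For $\boldsymbol\alpha,\boldsymbol\lambda\in\mathbb R^d$, the matrix $\mathbf C=\mathsf{BLT}_n(\boldsymbol\alpha,\boldsymbol\lambda)$ of Dvijotham et al. [2] is the $n\times n$ lower-triangular Toeplitz matrix with first column

$$
1,\quad \sum_{i=1}^d\alpha_i,\quad \sum_{i=1}^d\alpha_i\lambda_i,\quad \sum_{i=1}^d\alpha_i\lambda_i^2,\quad\dots
$$

The BLT mechanism protects a stream by adding Gaussian noise filtered through $\mathbf C^{-1}$. McMahan and Pillutla [1] proved that, in the positive parameter range, $\mathbf C^{-1}=\mathsf{BLT}_n(\hat{\boldsymbol\alpha},\hat{\boldsymbol\lambda})$ with all $\hat\alpha_i<0$. Moreover, all $\hat\lambda_i$ lie in $[0,1)$ exactly when $\sum_i\alpha_i/\lambda_i\le1$.

A Gaussian filter works whatever these signs are. But a number in $[0,1)$ can be a survival probability, and $-\hat\alpha_i>0$ can be a rate. This suggests a question: *can the buffers of a BLT count something, and is that count as private as the Gaussian noise it replaces?*

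We answer yes. Buffer $i$ holds a number of dummies, each of which survives a step with probability $\hat\lambda_i$. The published value is the true count plus the number of dummies present. Matching the covariance is a short computation. Privacy is the difficult part, since the noise lives on an $n$-dimensional lattice while its variance per coordinate is typically only polylogarithmic in $n$.

Section 2 sets up the model and Section 3 states the theorems. Section 4 reduces them to two propositions, which are proved in Section 5. Section 6 gives the streaming algorithm.

## 2 Background

Let $\mathbf g\in\mathbb Z^n$ be a stream and $\mathbf A$ the lower-triangular all-ones matrix. We wish to publish the running counts $\mathbf A\mathbf g$ [4, 5]. Streams are fixed in advance, and two streams are adjacent if they differ by a unit vector $\pm\mathbf e_s$. Laws $P,P'$ are $(\varepsilon,\delta)$-*indistinguishable* if $P(S)\le e^\varepsilon P'(S)+\delta$ for all events $S$, and likewise with $P,P'$ exchanged. A mechanism is $(\varepsilon,\delta)$-DP if adjacent streams give indistinguishable outputs. Throughout, $\varepsilon>0$ and $0<\delta<1$.

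**Gaussian Mechanisms.** For invertible $\mathbf C$, let $\mathbf B=\mathbf A\mathbf C^{-1}$ and let $\mathsf{sens}(\mathbf C)$ be the largest column norm of $\mathbf C$. With noise multiplier $\sigma$, the matrix mechanism adds to $\mathbf A\mathbf g$ Gaussian noise of covariance

$$
\kappa\,\mathbf B\mathbf B^\top,\qquad \kappa=\sigma^2\,\mathsf{sens}(\mathbf C)^2. \tag{1}
$$

Its largest variance is $\sigma^2L(\mathbf C)^2$, where the max loss $L(\mathbf C)$ is $\mathsf{sens}(\mathbf C)$ times the largest row norm of $\mathbf B$. The least possible loss is $\ln n/\pi+O(1)$ [2, 3, 20]. For fixed $\varepsilon$ and $\delta\to0$, the required multiplier is $(1+o(1))\sqrt{2\ln(1/\delta)}/\varepsilon$.

**Parameter Restrictions.** Call a BLT *positive* if all $\alpha_i>0$, $\sum_i\alpha_i<1$, and the $\lambda_i\in(0,1)$ are distinct. We use the following result.

**Fact 1** ([1, Theorems 1 and 2]). *The inverse of a positive BLT is $\mathsf{BLT}_n(\hat{\boldsymbol\alpha},\hat{\boldsymbol\lambda})$ for all $n$, with all $\hat\alpha_i<0$ and distinct $\hat\lambda_i\in(-1,1)$. All $\hat\lambda_i$ are nonnegative if and only if $\sum_i\alpha_i/\lambda_i\le1$. Conversely, if $1>\lambda_1>\hat\lambda_1>\dots>\lambda_d>\hat\lambda_d>0$, then $\prod_i(1-\hat\lambda_iz)/(1-\lambda_iz)$ is the generating function of a positive BLT with $\sum_i\alpha_i/\lambda_i<1$ and inverse decays $\hat{\boldsymbol\lambda}$.*

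**Dummy Schemes.** A *dummy scheme* assigns a rate $\mu_I\ge0$ to each interval $I\subseteq[n]$. Independently for each $I$, it creates $\mathrm{Poi}(\mu_I)$ dummies that are present exactly during $I$. It publishes $\mathbf A\mathbf g+\mathbf Q$, where $Q_t$ is the number of dummies present at step $t$. Its *load* is

$$
V=\max_t\mathbb E\,Q_t=\max_t\operatorname{Var}Q_t .
$$

The load measures both the amount of padding and the mean squared error after the public mean is subtracted.

Such a scheme never undercounts, and nobody needs access to the data to run it. Any number of honest parties can divide the rates among themselves and act without communicating. Poisson cover traffic is used in private messaging for this reason [12]. Rounding a Gaussian mechanism also gives integers, but it does not give this structure.

**Poisson Networks.** More generally, take vertices $0,1,\dots,n$ and set $\mathbf e_0=\mathbf 0\in\mathbb Z^n$. Give each arc $a=(i,j)$, $i\ne j$, a rate $\mu_a\ge0$ and the vector $\mathbf v_a=\mathbf e_i-\mathbf e_j$. With independent $N_a\sim\mathrm{Poi}(\mu_a)$, the *network noise* and its covariance are

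$$
\mathbf W=\sum_aN_a\mathbf v_a\in\mathbb Z^n,\qquad \boldsymbol\Gamma=\sum_a\mu_a\mathbf v_a\mathbf v_a^\top .
$$

We assume that $\boldsymbol\Gamma$ is invertible and call $R=\max_s\boldsymbol\Gamma^{-1}[s,s]$ the *resistance*. It is the largest effective resistance to vertex $0$ when rates are read as conductances.

The increments $W_t=Q_t-Q_{t-1}$ of a dummy scheme, with $Q_0=0$, are network noise. The interval $[s,t-1]$ with $t\le n$ is the arc $(s,t)$, and the interval $[s,n]$ is the arc $(s,0)$.

**Notation Summary.** We write $[n]=\{1,\dots,n\}$ and use $0^0=1$. The first columns of $\mathbf C^{-1}$ and $\mathbf B$ are $\hat c_0,\hat c_1,\dots$ and $b_0,b_1,\dots$, indexed from zero. Thus $b_k=\hat c_0+\dots+\hat c_k$.

## 3 Main Results

Given a positive BLT, set $\hat\lambda_0=1$ and

$$
\omega_i=\frac{-\hat\alpha_i}{1-\hat\lambda_i}\quad(i\in[d]),\qquad
\omega_0=1-\sum_{i=1}^d\omega_i,\qquad
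h_{i,t}=\sum_{k=0}^{t-1}\hat c_k\hat\lambda_i^k. \tag{2}
$$

The **BLT queue** at scale $\kappa$ starts empty. At step $t$, for each $i=0,\dots,d$, it admits $\mathrm{Poi}(\kappa\,\omega_ih_{i,t})$ dummies of class $i$. Each of these survives every later step independently with probability $\hat\lambda_i$.

Our privacy guarantees use the threshold

$$
\sigma_{m,n}=\frac1\varepsilon\sqrt{(2m+\varepsilon)\Big(\varepsilon+\ln\frac2\delta\Big)}+3\sqrt{\ln\frac{2mn}{\delta}} . \tag{3}
$$

**Theorem 2.** *Let $\mathbf C=\mathsf{BLT}_n(\boldsymbol\alpha,\boldsymbol\lambda)$ be positive, let $\sigma>0$, and let $\kappa$ be as in (1).*

*(a) If $\sum_i\alpha_i/\lambda_i\le1$, the BLT queue is a dummy scheme with covariance exactly $\kappa\mathbf B\mathbf B^\top$. Its load is $\sigma^2L(\mathbf C)^2$.*

*(b) In that case it is $(\varepsilon,\delta)$-DP whenever $\sigma\ge\sigma_{1,n}$.*

*(c) If $\sum_i\alpha_i/\lambda_i>1$, no initially empty queue with Poisson arrivals and independent lifetimes drawn from mixtures of geometric laws has covariance a positive multiple of $\mathbf B\mathbf B^\top$ at all horizons.*

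The threshold does not depend on $d$ or on the BLT parameters. For $\varepsilon\le1$ and $\delta\le1/n$ it equals $(1+O(\varepsilon))\sqrt{2\ln(2/\delta)}/\varepsilon$. Parts (a) and (c) also give a meaning to the condition $\sum_i\alpha_i/\lambda_i\le1$, which optimized BLTs were observed to satisfy in [1].

**Example.** In the degree-two example of [1], the inverse has $\hat{\boldsymbol\alpha}=(-1/15,-8/15)$ and $\hat{\boldsymbol\lambda}=(3/5,0)$. Hence $(\omega_0,\omega_1,\omega_2)=(3/10,1/6,8/15)$. Class $0$ stays forever, class $1$ leaves with probability $2/5$ per step, and class $2$ stays for exactly one step.

Part (b) is a special case of a theorem about all networks.

**Theorem 3.** *Let $\mathbf W^1,\dots,\mathbf W^m$ be independent network noises in $\mathbb Z^n$, each of resistance at most $\sigma_{m,n}^{-2}$. For any $s_1,\dots,s_m\in[n]$ and any signs, the tuples $(\mathbf W^r)_r$ and $(\mathbf W^r\pm\mathbf e_{s_r})_r$ are $(\varepsilon,\delta)$-indistinguishable.*

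For Gaussian noise with the same covariances, the corresponding threshold is asymptotic to $\sqrt{2m\ln(1/\delta)}/\varepsilon$ as $\delta\to0$. Theorem 3 needs no lower bound on individual rates and no symmetry between an arc and its reverse. A term of order $\sqrt{\ln(1/\delta)}$ that does not decay with $\varepsilon$ is necessary. Indeed, a single Poisson variable of mean $1/R$ vanishes with probability $e^{-1/R}$, while its shift by one never does.

Finally, stacking BLT queues makes the overhead negligible at every fixed $\varepsilon$, and no dummy scheme does better.

**Theorem 4.** *Fix $\varepsilon>0$, and let $n\to\infty$ and $\delta\to0$ at arbitrary relative rates. The infimum of the load over all $(\varepsilon,\delta)$-DP dummy schemes is*

$$
(1+o(1))\,\frac{2\ln(1/\delta)}{\varepsilon^2}\cdot\frac{\ln^2n}{\pi^2}.
$$

*A superposition of BLT queues attains this with $O(K\log n)$ counters, where $K\to\infty$ arbitrarily slowly.*

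This is also the leading term of the variance of the best Gaussian matrix mechanism.

**Comparison to Previous Literature.** The closest work concerns independent lattice noise: the Poisson mechanism of Ghazi et al. [7] and the Skellam mechanism of Agarwal, Kairouz and Liu [9]. Correlated dummies are analyzed in [7, 8] by writing a change in the data as one fixed integer combination of noise vectors.

On a network, that method routes the change along a single path and pays $\sum1/\mu_a$ over its arcs. Theorem 3 pays the effective resistance, which can be exponentially smaller. For instance, take the unit-scale queue for $\mathbf C=\mathbf A^{1/2}$ (Lemma 7). Arcs of length $\ell$ have rate $O(\ell^{-3/2})$, and arcs $(s,0)$ with $s\le n/2$ have rate $O(n^{-1/2})$. Every path from $1$ to $0$ therefore costs $\Omega(\sqrt n)$, whereas $R=\ln n/\pi+O(1)$.

The single-path method does apply to tree mechanisms [4, 5] with Poisson noise at the nodes. The best such factorization with entries in $\{0,1\}$ that we know is the smooth binary mechanism [6], with squared loss $(\frac14+o(1))\log_2^2n$. Theorem 4 improves the resulting load by the factor $\pi^2/(4\ln^22)\approx5.1$. Other distributed implementations of matrix mechanisms [10, 11] maintain a secret state cryptographically. Central limit theorems for lattice vectors, such as [13], need variance polynomial in the dimension and do not reach our regime.

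Several of our ingredients are classical.

- Counts updated by binomial thinning are the integer autoregressions of [14]. Superposing them to shape a covariance is standard [15].
- The stacking is the recursion of [2, Section 6].
- Proposition 6 is in the spirit of Bismut's integration by parts for jump processes [16]. It uses the hyperbolic cosine potential of Pinelis [17].
- Averaging over many paths appears in group synchronization [18], and a logarithmic oversampling condition on resistances appears in graph sparsification [19].
- The Hilbert kernel in our lower bound is the usual witness for triangular truncation; see [20].

## 4 Technical Tools and Proof Outline

**From the Inverse BLT to a Queue.** We start with the covariance.

**Lemma 5.** *For a positive BLT, all $\omega_i$ are positive and $b_k=\sum_{i=0}^d\omega_i\hat\lambda_i^k$. If $\sum_i\alpha_i/\lambda_i\le1$, then $0<h_{i,t}\le1$ and the BLT queue has covariance $\kappa\mathbf B\mathbf B^\top$.*

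*Proof.* Fact 1 gives $\omega_i>0$ for $i\in[d]$. The generating functions of $\mathbf C$ and $\mathbf C^{-1}$ are reciprocal rational functions. Evaluating them at $z=1$ gives

$$
\omega_0=\Big(1+\sum_{i=1}^d\frac{\alpha_i}{1-\lambda_i}\Big)^{-1}>0 .
$$

Summing $\hat c_0=1$ and $\hat c_k=\sum_{i\ge1}\hat\alpha_i\hat\lambda_i^{k-1}$ gives the formula for $b_k$.

Now suppose that all $\hat\lambda_i\ge0$. Then $\hat c_k\le0$ for $k\ge1$, so $1\ge h_{i,t}\ge b_{t-1}>0$. By Poisson marking, the queue is a dummy scheme. Hence $\operatorname{Cov}(Q_t,Q_{t+\ell})$ is the expected number of dummies present at both steps, namely

$$
\kappa\sum_{s=1}^t\sum_{i=0}^d\omega_ih_{i,s}\hat\lambda_i^{t+\ell-s}
=\kappa\sum_{s=1}^t\sum_{j=0}^{s-1}\hat c_j\,b_{t+\ell-s+j}
=\kappa\sum_{k=0}^{t-1}b_{k+\ell}\sum_{j=0}^k\hat c_j .
$$

The last expression is $\kappa\sum_{k<t}b_kb_{k+\ell}=\kappa(\mathbf B\mathbf B^\top)[t,t+\ell]$. ∎

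**From Resistance to Privacy.** The likelihood ratio between $\mathbf W+\mathbf e_s$ and $\mathbf W$ is a ratio of sums over integer flows, and we do not estimate it directly. Our main technical result supplies a substitute, which is allowed to be negative.

**Proposition 6.** *Let $x,y>0$ with $xy\ge2$. Let $\mathbf W\in\mathbb Z^n$ be network noise with $1/R\ge(x+y)^2+1$, and let $s\in[n]$. There is a real random variable $Z$, defined jointly with $\mathbf W$, such that*

$$
\big|\mathbb E\,\varphi(\mathbf W+\mathbf e_s)-\mathbb E\,[(1+Z)\varphi(\mathbf W)]\big|\le n\,e^{-y^2/6}
\quad\text{for all }\varphi:\mathbb Z^n\to[0,1], \tag{4}
$$

$$
\ln\mathbb E\,e^{\tau Z}\le\frac{\tau^2}{2x^2-\tau}\quad\text{for }0\le\tau<2x^2. \tag{5}
$$

*Proof of Theorem 3.* Put

$$
\Lambda=\varepsilon+\ln(2/\delta),\qquad x^2=(2m+\varepsilon)\Lambda/\varepsilon^2,\qquad y^2=6\ln(2mn/\delta).
$$

Then $x\ge1$, $y\ge2$ and $\sigma_{m,n}\ge x+y+0.4$, so Proposition 6 applies to each $\mathbf W^r$. Reversing all arcs turns $\mathbf W^r$ into $-\mathbf W^r$ and preserves the covariance. The proposition therefore covers negative shifts too. Take the resulting pairs $(\mathbf W^r,Z_r)$ to be independent.

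Let $P_r$ be the law of the shifted $\mathbf W^r$, and let $P_r'(S)=\mathbb E[e^{Z_r}\mathbf 1\{\mathbf W^r\in S\}]$. By (4) and $1+z\le e^z$,

$$
P_r(S)\le P_r'(S)+\delta/(2m)\quad\text{for all }S.
$$

So the pointwise minimum of $P_r$ and $P_r'$ has mass at least $1-\delta/(2m)$. The product of these minima has mass at least $1-\delta/2$, and it lies below both $\bigotimes_rP_r$ and $\bigotimes_rP'_r$. With $Z=\sum_rZ_r$, we obtain

$$
\Big(\bigotimes_rP_r\Big)(S)\le\mathbb E\big[e^Z\mathbf 1\{(\mathbf W^r)_r\in S\}\big]+\frac\delta2
\le e^\varepsilon\Pr[(\mathbf W^r)_r\in S]+\mathbb E\big[e^Z\mathbf 1\{Z>\varepsilon\}\big]+\frac\delta2 .
$$

Choose $\tau=2\Lambda/\varepsilon>1$. Then $2x^2-\tau=4m\Lambda/\varepsilon^2$, and (5) gives $\mathbb Ee^{\tau Z}\le e^\Lambda$. Consequently

$$
\mathbb E\big[e^Z\mathbf 1\{Z>\varepsilon\}\big]\le e^{-(\tau-1)\varepsilon+\Lambda}=e^{\varepsilon-\Lambda}=\delta/2 .
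$$

This is one of the two required inequalities. The other follows by flipping all signs and translating $S$. ∎

*Proof of Theorem 2.* Part (a) is Lemma 5.

For (b), the output is $\mathbf A(\mathbf g+\mathbf W)$, where $\mathbf W$ is network noise with covariance $\kappa(\mathbf C^\top\mathbf C)^{-1}$. Its resistance is $\mathsf{sens}(\mathbf C)^2/\kappa=\sigma^{-2}$, so Theorem 3 applies with $m=1$.

For (c), such a queue has $\operatorname{Cov}(Q_1,Q_{1+k})=\int z^k\,d\rho(z)$ for a finite measure $\rho$ on $[0,1]$. The required covariance is a positive multiple of $b_k=\sum_i\omega_i\hat\lambda_i^k$. Moments determine a finite measure on $[-1,1]$, so $\rho$ has an atom at each $\hat\lambda_i$. By Fact 1 one of these points is negative, a contradiction. ∎

**From One Queue to the Optimal Load.** Two more statements are needed for Theorem 4.

**Lemma 7.** *For every $d\ge1$ there is a positive BLT of degree $d$ with $\sum_i\alpha_i/\lambda_i<1$ that equals $\mathbf A^{1/2}$ at size $2d+1$. At that size its loss is at most $2+\ln(2d+2)/\pi$.*

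*Proof.* We use the Chebyshev quadrature nodes and weights

$$
\hat\lambda_i=\cos^2\frac{\pi i}{2d+1},\qquad \omega_0=\frac1{2d+1},\qquad \omega_1=\dots=\omega_d=\frac2{2d+1}.
$$

The function $\sum_{i=0}^d\omega_i/(\lambda-\hat\lambda_i)$ has a zero $\lambda_i$ in each interval $(\hat\lambda_i,\hat\lambda_{i-1})$. Hence

$$
(1-z)\sum_{i=0}^d\frac{\omega_i}{1-\hat\lambda_iz}=\prod_{i=1}^d\frac{1-\lambda_iz}{1-\hat\lambda_iz}.
$$

By Fact 1, this generates the inverse of a BLT of the required kind. For $k\le2d$, expanding the cosine into exponentials gives

$$
b_k=\frac1{2d+1}\sum_{j=-d}^d\cos^{2k}\frac{\pi j}{2d+1}=4^{-k}\binom{2k}k .
$$

These are the coefficients of $(1-z)^{-1/2}$, so $\mathbf B=\mathbf C=\mathbf A^{1/2}$ at size $2d+1$. The loss is $\sum_{k\le2d}b_k^2$, and $b_k^2\le1/(\pi k)$ for $k\ge1$. ∎

**Proposition 8.** *In the regime of Theorem 4, every $(\varepsilon,\delta)$-DP dummy scheme has load $V\ge(2-o(1))\ln(1/\delta)\ln^2n/(\pi\varepsilon)^2$. This holds even if privacy is required only on binary streams.*

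*Proof of Theorem 4.* It remains to construct a scheme. Let $K=2d+2\to\infty$ with $K\le\ln n$, and let $m$ be the least integer with $K^m>n$. Pad the stream with zeros.

For each level $r=0,\dots,m-1$ and each $k\ge0$, run an independent copy of the queue of Lemma 7, with horizon $K-1$ and multiplier $\sigma_{m,K}$. Its $j$th step takes place at time $kK^{r+1}+jK^r$. Its input at that step is the sum of the latest $K^r$ entries of $\mathbf g$. Its remaining dummies leave at time $(k+1)K^{r+1}$. The superposition of these queues is a dummy scheme.

At time $t\le n$, the current queue of level $r$ has taken as many steps as the $r$th base-$K$ digit of $t$. The inputs absorbed by the $m$ current queues therefore sum to $g_1+\dots+g_t$. So the published count is the sum of their noisy counts, which is post-processing. Each entry of $\mathbf g$ affects at most one input of one queue per level. Theorem 3 now gives $(\varepsilon,\delta)$-DP.

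The scheme keeps $m(d+1)=O(K\log n)$ counters, and its load satisfies

$$
\sqrt V\le \frac{\sigma_{m,K}}{\sqrt m}\cdot m\Big(2+\frac{\ln K}\pi\Big).
$$

The second factor is $(1+o(1))\ln n/\pi$. Since $m\to\infty$ and $\ln(2mK)=o(m)$, the first is $(1+o(1))\sqrt{2\ln(1/\delta)}/\varepsilon$. ∎

The proof of Proposition 6 rests on the following ideas.

- We generate the noise gradually, and represent the extra unit $\mathbf e_s$ by signed weights on the vertices.
- Since $\mathbf v_a+\mathbf e_j=\mathbf e_i$ for $a=(i,j)$, a unit at $i$ can be exchanged for a jump on $a$ together with a unit at $j$. We make such exchanges with real coefficients of either sign, without changing any expectation.
- We choose the coefficients to follow the electrical flow toward vertex $0$, where a unit has no effect. The total weight is a martingale, and its variance is the energy spent.
- Each jump creates a small spike of weight. Recomputing the flow continually removes the spikes, until an exponentially small remainder is left.

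## 5 Full Proof Details

Steps 1–5 prove Proposition 6, and Step 6 proves Proposition 8.

**Step 1: Normalization and the Weight Process.** Multiply all rates by $R$, and keep the names $\mu_a$ and $\boldsymbol\Gamma$. Let $N_a(u)$ be independent Poisson processes with these rates, and put $\mathbf W_u=\sum_aN_a(u)\mathbf v_a$. The given noise is $\mathbf W=\mathbf W_{1/R}$. The parameter $u$ is an auxiliary clock, unrelated to the steps of the stream.

On $\mathbb R^n$ use the inner product $\langle\mathbf p,\mathbf q\rangle=\mathbf p^\top\boldsymbol\Gamma^{-1}\mathbf q$ and its norm. The matrix $\boldsymbol\Gamma$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Therefore

$$
\|\mathbf e_j\|\le1,\qquad\|\mathbf v_a\|\le\sqrt2 .
$$

Set

$$
T=(x+y)^2,\qquad\nu=\frac1{x(x+y)},\qquad\theta=\frac{2xy}3,\qquad\beta=\nu\theta=\frac{2y}{3(x+y)} .
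$$

Note that $T+1\le1/R$, $\theta\ge1$ and $\beta\le2/3$. Define

$$
\gamma(\mathbf p)=\nu\tanh\frac{\theta\|\mathbf p\|}2,\qquad
\xi_a(\mathbf p)=\gamma(\mathbf p)\frac{\langle\mathbf v_a,\mathbf p\rangle}{\|\mathbf p\|},\qquad \xi_a(\mathbf 0)=0 .
$$

The functions $\xi_a$ are smooth, because $\tanh(r)/r$ is smooth and even. From $\sum_a\mu_a\mathbf v_a\mathbf v_a^\top=\boldsymbol\Gamma$ we get

$$
\sum_a\mu_a\xi_a\mathbf v_a=\gamma\,\frac{\mathbf p}{\|\mathbf p\|},\qquad
\sum_a\mu_a\xi_a^2=\gamma^2\le\nu^2,\qquad|\xi_a|\le\sqrt2\,\nu, \tag{6}
$$

where the first expression is zero at $\mathbf p=\mathbf 0$.

We now define real weights $p_0,p_1,\dots,p_n$, and write $\mathbf p=(p_1,\dots,p_n)$. Initially $p_s=1$ and the other weights are zero. Each arc $a=(i,j)$ acts in two ways:

- it decreases $p_i$ continuously at rate $\mu_a\xi_a(\mathbf p)$;
- when $N_a$ jumps, it adds $\xi_a(\mathbf p)$ to $p_j$, with $\mathbf p$ taken just before the jump.

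Let $Z_u=\sum_{k=0}^np_k(u)-1$ and $Z=Z_T$.

This is a piecewise deterministic Markov process with bounded drift, bounded jumps and constant total jump rate. On $[0,T]$, its state is bounded by a constant times one plus a Poisson variable. Dynkin's formula thus applies to all functions used below, since they and their derivatives grow at most exponentially. We write $\mathcal G$ for the generator.

**Step 2: An Exact Identity.** Fix $\varphi$, and let $\varphi_u(\mathbf w)=\mathbb E\,\varphi(\mathbf w+\mathbf W_{1/R}-\mathbf W_u)$. It satisfies the backward equation

$$
\partial_u\varphi_u(\mathbf w)+\sum_a\mu_a\big[\varphi_u(\mathbf w+\mathbf v_a)-\varphi_u(\mathbf w)\big]=0 .
$$

Consider $F=\sum_{k=0}^np_k\,\varphi_u(\mathbf w+\mathbf e_k)$. In $(\partial_u+\mathcal G)F$, the backward equation cancels all terms except those that come from changes of the weights. What remains is

$$
\sum_{a=(i,j)}\mu_a\xi_a\big[\varphi_u(\mathbf w+\mathbf v_a+\mathbf e_j)-\varphi_u(\mathbf w+\mathbf e_i)\big]=0 .
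$$

So $F$ has the same expectation at $u=0$ and at $u=T$. Put

$$
D_k=\varphi_T(\mathbf W_T+\mathbf e_k)-\varphi_T(\mathbf W_T),\qquad \mathbf D=(D_1,\dots,D_n),
$$

and note that $D_0=0$. Since the increments after $T$ are independent of the past,

$$
\mathbb E\,\varphi(\mathbf W+\mathbf e_s)=\mathbb E\,[(1+Z)\varphi(\mathbf W)]+\mathbb E\,[\mathbf p(T)^\top\mathbf D]. \tag{7}
$$

**Step 3: Decay of the Weights.** Let $r=\theta\|\mathbf p\|$ and $\Phi(\mathbf p)=\cosh r-1$. Adding and subtracting the linear part of each jump gives

$$
\mathcal G\Phi=-\nabla\Phi^\top\sum_a\mu_a\xi_a\mathbf v_a
+\sum_{a=(i,j)}\mu_a\big[\Phi(\mathbf p+\xi_a\mathbf e_j)-\Phi(\mathbf p)-\xi_a\nabla\Phi^\top\mathbf e_j\big].
$$

By (6), the first term is $-\beta\tanh(r/2)\sinh r=-\beta\Phi$.

In coordinates orthonormal for $\langle\cdot,\cdot\rangle$, the Hessian of $\Phi$ has eigenvalues $\theta^2\cosh r$ and $\theta^2\sinh(r)/r$. Both are at most $\theta^2\cosh r$. Along the segment $\mathbf p+z\xi_a\mathbf e_j$, $0\le z\le1$, the value of $r$ increases by at most $\sqrt2\beta z\le z$. Also $\cosh(r+z)\le e^z\cosh r$. By Taylor's formula, each bracket is at most

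$$
\theta^2\xi_a^2\cosh r\int_0^1(1-z)e^z\,dz\le\tfrac34\,\theta^2\xi_a^2\cosh r .
$$

By (6), the second term of $\mathcal G\Phi$ is therefore at most

$$
\tfrac34\beta^2\tanh^2(r/2)\cosh r=\tfrac34\beta^2\,\frac{\cosh r}{\cosh r+1}\,\Phi\le\tfrac34\beta^2\Phi .
$$

Thus $\mathcal G\Phi\le(-\beta+\frac34\beta^2)\Phi$. Initially $\Phi\le\cosh\theta-1\le e^\theta/2$, so

$$
\mathbb E\,\Phi(\mathbf p(T))\le\tfrac12\exp\big(\theta-\beta T+\tfrac34\beta^2T\big)=\tfrac12e^{-y^2/3}.
$$

Since $\Phi\ge\theta^2\|\mathbf p\|^2/2$ and $\theta\ge1$, we conclude that

$$
\mathbb E\,\|\mathbf p(T)\|\le e^{-y^2/6}. \tag{8}
$$

**Step 4: The Remainder.** If $N\sim\mathrm{Poi}(\mu)$ with $\mu>0$ and $f$ takes values in $[0,1]$, then

$$
|\mathbb Ef(N+1)-\mathbb Ef(N)|=\big|\mathbb E\big[(N/\mu-1)(f(N)-\tfrac12)\big]\big|\le\frac1{2\sqrt\mu}.
$$

For $a=(i,j)$, the difference $D_i-D_j$ is the change in $\varphi_T$ under a shift by $\mathbf v_a$. The function $\varphi_T$ averages over at least one unit of time. Conditioning on the other arcs and applying the last display gives $\mu_a(D_i-D_j)^2\le1/4$.

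There are $n(n+1)$ arcs, so

$$
\mathbf D^\top\boldsymbol\Gamma\mathbf D=\sum_{a=(i,j)}\mu_a(D_i-D_j)^2\le n^2 .
$$

By Cauchy–Schwarz, $|\mathbf p(T)^\top\mathbf D|\le n\|\mathbf p(T)\|$. Together with (7) and (8), this proves (4).

**Step 5: Concentration of the Total Weight.** The process $Z_u$ starts at zero, has drift $-\sum_a\mu_a\xi_a$ between jumps, and jumps by $\xi_a$ at rate $\mu_a$. We use the inequality $e^z-1-z\le z^2/(2-2|z|/3)$ for $|z|<3$. By (6) and $\nu\le1/x^2$, we have $\frac23|\xi_a|\le1/x^2$. So for $0\le\tau<2x^2$,

$$
\mathcal G\,e^{\tau Z_u}=e^{\tau Z_u}\sum_a\mu_a\big(e^{\tau\xi_a}-1-\tau\xi_a\big)\le e^{\tau Z_u}\,\frac{\tau^2\nu^2}{2-\tau/x^2}.
$$

Grönwall's inequality and $\nu^2T=1/x^2$ give (5). This completes the proof of Proposition 6. ∎

**Step 6: The Lower Bound.** Let $N=\lceil n/\ln n\rceil$, and define

$$
\psi(k)=\frac{(1-|k|/N)_+}{k}\quad(k\ne0),\qquad\psi(0)=0,\qquad H=\sum_{k\ge1}\psi(k)=(1+o(1))\ln n .
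$$

Convolution with $1/k$ has norm $\pi$ on $\ell^2(\mathbb Z)$, by Hilbert's inequality, and is bounded on $\ell^3(\mathbb Z)$ [21]. The factor $(1-|k|/N)_+$ is an average of characters with respect to the Fejér kernel, which is a probability density. Convolution with $\psi$ therefore obeys the same bounds.

For an interval $I$, put $\zeta_s(I)=H^{-1}\sum_{t\in I}\psi(t-s)$. Then

$$
|\zeta_s(I)|\le1,\qquad\sum_s\zeta_s(I)^2\le\frac{\pi^2|I|}{H^2},\qquad\sum_s|\zeta_s(I)|^3=O\Big(\frac{|I|}{H^3}\Big). \tag{9}
$$

Fix $s$ with $N\le s\le n-N$, and apply the weights $\psi(t-s)/H$ to the outputs. On the zero stream the result is $J=\sum_IN_I\zeta_s(I)$, where $N_I\sim\mathrm{Poi}(\mu_I)$. On the stream $\mathbf e_s$ it is $J+1$.

Fix $\eta\in(0,1)$, and let $\tau=(1+\eta)\varepsilon$ and $M(z)=\mathbb Ee^{zJ}$. For every $U>0$, privacy gives

$$
\mathbb E\min\{e^{\tau(J+1)},U\}\le e^\varepsilon M(\tau)+U\delta .
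$$

Every $z\ge0$ satisfies $z\le\min\{z,U\}+U^{-\eta}z^{1+\eta}$. Hence

$$
(e^\tau-e^\varepsilon)M(\tau)\le U\delta+U^{-\eta}e^{(1+\eta)\tau}M((1+\eta)\tau).
$$

Choose $U$ to make the two terms on the right equal, and take logarithms. Since $\ln M(z)=\sum_I\mu_I(e^{z\zeta_s(I)}-1)$, we get

$$
\frac\eta{1+\eta}\ln\frac1\delta-\ln\frac2{1-e^{-\eta\varepsilon}}
\le\frac{\ln M((1+\eta)\tau)}{1+\eta}-\ln M(\tau)
=\sum_I\mu_I\,G(\tau\zeta_s(I)), \tag{10}
$$

where

$$
G(z)=\frac{e^{(1+\eta)z}-1}{1+\eta}-(e^z-1)=\frac{\eta z^2}2+O_\varepsilon(|z|^3)\qquad(|z|\le\tau).
$$

Average (10) over the $(1-o(1))n$ admissible values of $s$. Using (9) and $\sum_I\mu_I|I|=\sum_t\mathbb EQ_t\le nV$, we obtain

$$
(1-o(1))\,\frac\eta{1+\eta}\ln\frac1\delta\le(1+o(1))\,\frac{\eta\tau^2\pi^2}{2\ln^2n}\,V .
$$

Thus $V\ge(2-o(1))(1+\eta)^{-3}\ln(1/\delta)\ln^2n/(\pi\varepsilon)^2$. Since $\eta$ was arbitrary, Proposition 8 follows. ∎

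## 6 Streaming Algorithms for BLT Queues

Dummies of the same class are interchangeable, so one integer per class suffices.

**Algorithm 1: Counting with a BLT queue**

*Input:* a positive BLT with $\sum_i\alpha_i/\lambda_i\le1$, a multiplier $\sigma$, and a stream $g_1,\dots,g_n$.

1. Compute $\hat{\boldsymbol\alpha},\hat{\boldsymbol\lambda}$ as in [1], the weights $\omega_i$ from (2), and $\kappa$ from (1).
2. Set $q_i\leftarrow0$ and $h_i\leftarrow0$ for $i=0,\dots,d$.
3. For $t=1,\dots,n$:
   - for each $i$, set $h_i\leftarrow h_i+\hat c_{t-1}\hat\lambda_i^{t-1}$;
   - set $q_0\leftarrow q_0+g_t+\mathrm{Poi}(\kappa\omega_0h_0)$;
   - for $i\in[d]$, set $q_i\leftarrow\mathrm{Bin}(q_i,\hat\lambda_i)+\mathrm{Poi}(\kappa\omega_ih_i)$;
   - output $q_0+\dots+q_d$.

Each step takes $O(d)$ arithmetic operations and samples. Apart from the running total and public coefficients, the state consists of $d$ integer buffers.

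If arrivals and departures are sent as anonymous $+1$ and $-1$ messages, an observer sees the two totals of each step separately. Theorem 3 handles this once we add cancelling pairs, a device taken from [7].

**Corollary 9.** *Let $\eta>0$. At every step of the BLT queue, add $\mathrm{Poi}(\kappa/\eta)$ dummies that arrive and leave within that step. Publish $g_t$ plus the number of arrivals and, separately, the number of departures. The load is unchanged, and the release is $(\varepsilon,\delta)$-DP if $\sigma\ge\sqrt{1+\eta}\;\sigma_{1,2n}$.*

*Proof.* The arrivals and negated departures form network noise on vertices $t^+,t^-$ and $0$. An old arc $(s,t)$ becomes $(s^+,t^-)$, where $0^+=0^-=0$, and each new arc $(t^+,t^-)$ has rate $\kappa/\eta$. Let $\mathcal E$ and $\mathcal E'$ be the quadratic forms of the old and new covariances. For any vector $\mathbf f=(\mathbf f^+,\mathbf f^-)$, extended by zero at vertex $0$,

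$$
(f_s^+-f_t^+)^2\le(1+\eta)(f_s^+-f_t^-)^2+(1+1/\eta)(f_t^+-f_t^-)^2 .
$$

Since $h_{i,t}\le1$ and $\sum_i\omega_i=1$, the old arrival and departure rates are each at most $\kappa$ per step. Summing over the old arcs gives $\mathcal E(\mathbf f^+)\le(1+\eta)\mathcal E'(\mathbf f)$. The same argument at the arrival endpoint gives this bound for $\mathcal E(\mathbf f^-)$.

The resistance of a network is the least $R$ with $f_s^2\le R\,\mathcal E(\mathbf f)$ for all $s$ and $\mathbf f$. The new resistance is therefore at most $(1+\eta)\sigma^{-2}$, and Theorem 3 applies. ∎

## 7 Discussion and Open Problems

The signs in the BLT inversion theorem make the noise covariance a graph Laplacian. Poisson noise on that graph is nearly as private as Gaussian noise with the same covariance. As a result, independent dummies reach the leading constant of the best Gaussian matrix mechanism.

The optimality in Theorem 4 is among dummy schemes as defined here, with Poisson arrivals. For very small $\delta$, mechanisms based on Laplace noise have lower variance [22, 23]. The best constant for dummies that arrive in batches remains open.

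We have not optimized the second term of (3), and for a single queue it dominates when $\varepsilon$ is near one. We do not know whether its dependence on $n$ is necessary. Nor do we know whether a single BLT queue, without stacking, attains Theorem 4 at fixed $\varepsilon$.

Finally, Theorem 3 allows one unit of change per network. A version for an arbitrary integer shift $\boldsymbol\Delta$, governed by $\boldsymbol\Delta^\top\boldsymbol\Gamma^{-1}\boldsymbol\Delta$, would extend the construction to repeated participation and to quantized gradients.
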